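# When Can Every Circuit Be Taught?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the teaching model of Goldman and Mathias, the learner must identify the target exactly from every correctly labeled superset of a short teaching set. We determine when a polynomial-time learner with advice can do this for all Boolean circuits. Circuits of size $s$ on $n$ variables can be taught with $s\cdot n^{O(1)}$ examples if and only if there are natural proofs against circuits of size $2^n/n^{O(1)}$. They can be taught with polynomially many examples if and only if they can be efficiently learned to error $\varepsilon$ under the uniform distribution from $\mathrm{poly}(n,s)/\varepsilon$ nonadaptive membership queries. They can be taught on average if and only if one-way functions do not exist. All three results rest on an unconditional theorem: every polynomially evaluatable class can be taught to such a learner, provided that the adversary does not reveal almost the entire truth table.

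## 1. INTRODUCTION

One reason to study teaching is the hope that well-chosen examples can make a computationally hard learning problem easy. Goldman and Mathias [8] gave a model in which this hope can be tested. A teacher chooses a set of labeled examples, an adversary adds any correctly labeled examples it likes, and the learner must recover the target exactly from the union. The adversary is there to prevent the teacher from simply encoding the target.

If running time is ignored, every polynomially evaluatable class can be taught with polynomially many examples [8, Corollary 4]. For a polynomial-time learner, the general sufficient condition in [8] is deterministic polynomial-time exact learnability from example-based queries. That condition is very demanding, and no converse is given. We ask what it really takes for every efficiently computable concept to be efficiently teachable.

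To see the difficulties, suppose that the teacher does try to encode a circuit in its instances. The circuit is much longer than one instance, so it must be cut into pieces, and the adversary can add false pieces that fit together in exponentially many ways. The adversary can also add the complete encoding of a second circuit that differs from the target at one hard-to-find point. Finally, it can add almost every instance, after which the teacher's choices are invisible.

We first show that only the last difficulty is real. Every polynomially evaluatable class is teachable against an adversary that leaves out an inverse-polynomial fraction of the domain (Theorem 2). An adversary that leaves out less has handed the learner an exponentially long input. Consequently, a learner running in time $2^{O(n)}$ can always be replaced by one running in polynomial time (Corollary 3).

Our main results use this fact to characterize the teachability of circuits in three ways.

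- Circuits are teachable with a nearly optimal number of examples if and only if natural proofs of nearly maximal circuit lower bounds exist (Theorem 8).
- They are teachable with polynomially many examples if and only if they are efficiently learnable under the uniform distribution from a number of nonadaptive queries that is linear in $1/\varepsilon$ (Theorem 6).
- They are teachable on average if and only if there are no one-way functions (Theorem 10).

The first equivalence is the least expected. A natural proof merely recognizes some random truth tables as hard. We show that this suffices for *exact* identification of *every* circuit against an unbounded adversary. In particular, every polynomially evaluatable class is teachable if NP is easy on average.

Our learners are nonuniform, as natural proofs and cryptographic adversaries usually are. They may read an advice string that is independent of the target and known to the adversary. The teacher is computationally unbounded, as in the semi-poly model of [8].

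## 2. PREVIOUS WORK

Goldman and Kearns [7] studied teaching sets that work for every consistent learner. The model of [8] pairs the teacher with one learner, and de la Higuera [12] related it to characteristic samples in grammatical inference. Kirkpatrick, Simon, and Zilles [15] characterized the number of examples needed when computation is free.

The closest antecedent of Theorem 2 is an observation of Avrim Blum reported in [8, Section 4]. If a class has only $2^{O(n)}$ representations, a constant number of instances can name the target. That scheme also needs examples excluding every other concept, and there may have to be exponentially many. We remove both restrictions. Medvedev *et al.* [17] encode circuits in a training distribution, and Trimbach and Littman [22] teach them approximately in rounds. Neither faces an adversary that adds examples.

Valiant [24] observed that pseudorandom functions [9] preclude efficient learning. Impagliazzo and Levin [14] and Blum *et al.* [2] proved average-case converses. Carmosino *et al.* [4] derived membership-query learners from the natural proofs of Razborov and Rudich [21], and Oliveira and Santhanam [20] proved further equivalences between learning and the absence of pseudorandomness. Hirahara and Nanashima [13] showed that circuits are learnable under samplable distributions if NP is easy on average. They also gave a relativization barrier to treating arbitrary distributions. The learners of [4, 13] are approximate, and their cost becomes exponential at the accuracy needed for exact identification. Thus they cannot be used in the simulation of [8].

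We borrow several techniques. Answering each query by its least counterexample is from [8]. The recursive decoding in Lemma 1 follows Ngo, Porat, and Rudra [18]. Learning with the help of NP witnesses is due to Bshouty *et al.* [3], and the reweighting we use is that of Clarkson [5] and of boosting [6]. Theorem 6 uses Nisan–Wigderson designs [19], as in [4]. Lemma 7 shares random inputs among many functions, as in [2], and turns unpredictable blocks into pseudorandom bits, in the spirit of [23, 25].

## 3. THE MODEL

Let $X_n=\{0,1\}^n$, ordered lexicographically, and write $N=2^n$. A *representation class* $\mathscr C$ is given by a polynomial-time algorithm that evaluates a bit string $f$ on an instance $x$. The length of $f$ is $|f|\ge1$. We write $\mathscr C_{n,s}$ for the representations of length less than $s$, viewed as functions on $X_n$ and padded to exactly $s$ bits. Thus $|\mathscr C_{n,s}|\le 2^s$.

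A *sample* of $f$ is a set of examples labeled by $f$. A teacher $T$ assigns a sample $T(f)$ to each target. A learner $L$ maps samples to Boolean circuits. Hypotheses from a larger class are permitted in [8], and for the class of circuits no enlargement is involved. The pair is *valid for $f$* if $L(S)$ computes $f$ for every sample $S\supseteq T(f)$ of $f$. It is *valid* if it is valid for every target.

All algorithms may use advice. For each $n$ there is a fixed infinite advice string, and an algorithm running for $t$ steps reads at most its first $t$ bits. When advice is needed for several parameter values, the pieces are listed in increasing order of the sum of the parameters.

We say that $\mathscr C$ is *teachable with $t$ examples* if it has a valid pair in which $|T(f)|\le t(n,|f|)$ and $L$ is deterministic and runs in time polynomial in $n$, $|f|$, and $|S|$. It is *teachable* if $t$ can be taken to be a polynomial. This is the semi-poly T/L-teachability of [8], with advice. The learner is not told $|f|$.

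A learner that receives the entire truth table can output a circuit for it. If $|f|\ge N$, the teacher sends the entire table. We therefore assume $|f|<N$, and we let $s(f)\le N$ be the least power of two exceeding $|f|$.

## 4. GENERAL RESULTS

We begin with a code that survives insertions, in the sense that the message can be narrowed down to a short list.

**LEMMA 1.** *Let $s$ be a power of two, $0<\varepsilon\le 1/2$, and $1\le K\le(1-\varepsilon)N$. There is a map $E_K$ from $\{0,1\}^s$ to subsets of $X_n$ of size $O(s\log(2s)/\varepsilon)$ with the following property. Given $Y\subseteq X_n$ with $|Y|\le K$, an algorithm with advice finds, in time $\mathrm{poly}(n,s,K,1/\varepsilon)$, a list containing every $g$ with $E_K(g)\subseteq Y$.*

*Proof.* For $\lambda=1,2,4,\dots,s$, let $t_\lambda=\lceil(\lambda+2)/\varepsilon\rceil$. Choose
$$H_\lambda:\{0,1\}^\lambda\times\{1,\dots,t_\lambda\}\to X_n$$
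with uniform, $nKt_\lambda$-wise independent values. A random polynomial over a sufficiently large binary field, with its values truncated, gives such a function of polynomial description length.

Call $u\in\{0,1\}^\lambda$ *present* in $Y$ if $H_\lambda(u,i)\in Y$ for every $i$. The probability that some $Y$ of size $K$ has $nK$ present strings is at most
$$N^K\,2^{\lambda nK}(1-\varepsilon)^{t_\lambda nK}\le 2^{-nK}<1 .$$
Fix each $H_\lambda$ so that this does not happen, and include it in the advice.

For each $\lambda$, cut $g$ into consecutive blocks of length $\lambda$. Let $E_K(g)$ contain all values $H_\lambda(u,i)$ for these blocks $u$. Each $\lambda$ contributes at most $4s/\varepsilon$ instances.

The decoder starts with the list of present strings of length one. From its list for length $\lambda$, it forms all concatenations of two members and keeps those that are present. Every list has fewer than $nK$ members. If $E_K(g)\subseteq Y$, then by induction every block of $g$ survives, including $g$ itself. ∎

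**THEOREM 2.** *Let $\mathscr C$ be any representation class and let $0<\varepsilon\le1/2$. There are a teacher with $|T(f)|=O(n^3|f|/\varepsilon)$ and a learner running in time $\mathrm{poly}(n,|f|,|S|,1/\varepsilon)$ such that $L(S)$ computes $f$ for every sample $S\supseteq T(f)$ of $f$ with $|S|\le(1-\varepsilon)N$.*

*Proof.* We first give a deterministic algorithm that identifies $f$ using two kinds of queries.

- An *example query* asks for the least $x$ such that $(x,f(x))$ satisfies a given polynomial-time predicate. It returns $x$ and its label.
- A *witness query* asks for the least $g\in\mathscr C_{n,s}$ consistent with a given sample.

Either query may return "none." The algorithm appears in Fig. 1. Its advice consists of functions $U_{s,t}:X_n\to\{0,1/N,\dots,(N-1)/N\}$, and we write $B_t=(5/4)^tN$.

> For $s=2,4,8,\dots$:
>
> 1. Set $\kappa=2(n+s)+4$.
> 2. For $t=0,\dots,6n-1$:
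>    - Let $e_t(x)$ be the number of $g_1,\dots,g_t$ that misclassify $x$. Call $x$ *selected* if $U_{s,t}(x)<64\kappa\,2^{e_t(x)}/B_t$.
>    - List the selected instances using example queries. As soon as more than $130\kappa$ appear, go to the next $s$.
>    - Obtain $g_{t+1}$ by a witness query on these examples. If there is none, go to the next $s$.
> 3. Let $h$ be the majority vote of $g_1,\dots,g_{6n}$. Ask for the least $x$ with $h(x)\ne f(x)$. If there is none, output $h$ and halt.

**FIG. 1.** The algorithm simulated by the teacher and the learner.

Any output is correct. We show that the advice can be chosen so that stage $s$ halts for every $f\in\mathscr C_{n,s}$.

Choose the functions $U_{s,t}$ independently, each with uniform, $\kappa$-wise independent values. We use the following bound of Bellare and Rompel [1]. If $\kappa\ge4$ is even and $Z$ is a sum of $\kappa$-wise independent $[0,1]$-valued variables with $\mathbf EZ=\mu$, then
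$$\Pr[|Z-\mu|\ge A]\le 8\left(\frac{\kappa\mu+\kappa^2}{A^2}\right)^{\kappa/2}.\tag{1}$$

Fix $f$ and condition on the rounds before $t$. Give $x$ weight $2^{e_t(x)}$, and suppose the total weight is at most $B_t$, as it is for $t=0$. The expected number of selected instances is at most $64\kappa+1$. By (1), more than $130\kappa$ are selected with probability at most $8\cdot3^{-\kappa}$.

Now consider any $g$ whose errors have total weight at least $B_t/4$. Either one of its errors is selected with certainty, or the expected number of selected errors is at least $16\kappa$. By (1), none is selected with probability at most $8\cdot3^{-\kappa}$.

If none of these events occurs, the witness query succeeds because $f$ is consistent, and the errors of its answer weigh less than $B_t/4$. The total weight in the next round is then at most $B_{t+1}$. Summed over all $f$, $g$, and $t$, the failure probability is at most
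$$48n\,2^s(2^s+1)3^{-\kappa}<1.$$
Fix advice for which there is no failure. Every $x$ then satisfies $2^{e_{6n}(x)}\le B_{6n}<2^{3n}$, so the majority vote equals $f$.

We now define the pair. The teacher runs the algorithm with the true answers and includes every example returned. For every witness $g$ returned, it also includes the labeled instances of $E_K(g)$ for each
$$K=\min\{2^j,\lfloor(1-\varepsilon)N\rfloor\},\qquad 0\le j\le n.$$
Stage $s\le s(f)\le N$ contributes $O(n\kappa)$ examples and $O(n^2)$ codewords of size $O(sn/\varepsilon)$. Summing over the stages gives $O(n^3|f|/\varepsilon)$.

The learner takes the least of these values $K$ with $K\ge|S|$ and runs the same algorithm. It answers an example query with the least suitable example in $S$. It answers a witness query with the least consistent member of the list that Lemma 1 produces from the instances of $S$.

If a query has a true answer, that answer is available to the learner and no smaller candidate qualifies. If the true answer is "none," no candidate qualifies. By induction, the learner's run is identical to the teacher's. ∎

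**COROLLARY 3.** *If $\mathscr C$ has a valid pair with $t$ examples whose learner runs in time $2^{O(n)}$, then $\mathscr C$ is teachable with $t+O(n^3|f|)$ examples.*

*Proof.* Send the union of the given teaching set and the one from Theorem 2 with $\varepsilon=1/2$. If $|S|\le N/2$, use the learner of Theorem 2. Otherwise use the given learner, whose running time is now polynomial in $|S|$. ∎

A *self-directed learner* repeatedly chooses an unseen instance, predicts its label, and is told the truth, until it has seen the whole domain. We take these learners to be deterministic, and running time refers to the entire session. Goldman and Mathias showed that the mistakes of such a learner form a teaching set [8, Theorem 5]. Their simulation visits the whole domain, but Corollary 3 makes this harmless.

**COROLLARY 4.** *Suppose that, for $s\le N$, the class $\mathscr C_{n,s}$ has a self-directed learner with running time $2^{O(n)}$ and at most $M(n,s)$ mistakes, where $M$ is nondecreasing in $s$. Then $\mathscr C$ is teachable with $O(nM(n,s(f))+n^3|f|)$ examples.*

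*Proof.* Run these learners for $s=2,4,8,\dots$ until a session is completed. Abandon a session when it exceeds its time bound or its mistake bound. The teacher sends every instance mispredicted in any session. The learner repeats the simulation, taking labels from $S$ when they are available and otherwise assuming that its prediction was correct. It thereby reconstructs the truth table in time $2^{O(n)}$. Apply Corollary 3. ∎

For example, Winnow [16] can be run over any explicit family of $2^{O(n)}$ features. Hence polynomial-weight threshold functions of parities, or of conjunctions, are teachable.

We next show that approximate learning under a single distribution is enough, provided that the error falls at the right rate. Say that $\mathscr C$ is *learnable at rate $d(n,s)$* if a randomized algorithm, given $n$, $s$, and $\varepsilon$, does the following. It nonadaptively chooses at most $d/\varepsilon$ instances, each uniformly distributed, though not necessarily independent. Given their labels under any $f\in\mathscr C_{n,s}$, it outputs with probability at least $3/4$ a circuit that errs on at most an $\varepsilon$ fraction of $X_n$. A time bound of $2^{O(n)}$ refers to the range $s\le N$ and $\varepsilon\ge1/(12N)$.

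**THEOREM 5.** *If $\mathscr C$ is learnable at rate $d\ge1$ in time $2^{O(n)}$, then $\mathscr C_{n,s}$ has a self-directed learner with running time $2^{O(n)}$ and $O(n(n+s)d)$ mistakes. Hence $\mathscr C$ is teachable if $d$ is a polynomial.*

*Proof.* We construct hypotheses $h_i$ of error at most $2^{-i}$, starting with the constant $h_0=0$.

In stage $i=1,\dots,n+1$, run $k$ independent copies of the algorithm with $\varepsilon=2^{-i}/6$. Obtain the labels that a copy needs by visiting its unseen instances and predicting with $h_{i-1}$. Abandon a copy if it causes more than $240d$ mistakes, and take its output to be zero. Let $h_i$ be the majority vote of the $k$ outputs.

Call a copy *good* if $h_{i-1}$ errs on at most $240d$ of its instances and its output has error at most $\varepsilon$. The expected number of its instances on which $h_{i-1}$ errs is at most $12d$. Thus the copies are good independently, each with probability at least $3/4-1/20=0.7$.

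With probability $1-e^{-\Omega(k)}$, at least $2k/3$ copies are good. In that case $h_i$ can err only where at least $k/6$ good copies err. By Markov's inequality, this is at most a $6\varepsilon=2^{-i}$ fraction of the domain.

For a suitable $k=O(n+s)$, a union bound gives one choice of random bits that succeeds for all targets and all stages. Use it as advice. The hypothesis $h_{n+1}$ has no errors, so it predicts all remaining instances correctly. The number of mistakes is $O(nkd)$. ∎

## 5. TEACHING CIRCUITS

### 5.1. *A Converse*

For circuits, the sufficient conditions just obtained are also necessary.

**THEOREM 6.** *For the class of Boolean circuits, the following are equivalent.*

1. *It is teachable.*
2. *It is learnable at a polynomial rate in time $\mathrm{poly}(n,s,1/\varepsilon)$.*
3. *It is learnable at a polynomial rate in time $2^{O(n)}$.*
4. *It has self-directed learners with running time $2^{O(n)}$ and $\mathrm{poly}(n,s)$ mistakes.*

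*Proof.* Statement 2 trivially implies statement 3. Theorem 5 and Corollary 4 give the implications from 3 to 4 and from 4 to 1.

Assume statement 1, with pair $(T,L)$. It suffices to give a nonadaptive membership-query algorithm. Applying it to $x\mapsto f(x\oplus\Delta)$ for a uniform $\Delta$, and shifting the hypothesis back, then makes each query uniform.

If $1/\varepsilon>N$, query the whole domain. Otherwise let $q\le N$ be the least power of two with $q\ge1/\varepsilon$. Identify $X_n$ with the field of $N$ elements, and let $Q$ consist of its first $q$ elements. For $w=(u,v)\in X_n^2$, define
$$\mathrm{row}(w)=\bigl(f(u+av)\bigr)_{a\in Q}.$$
We will arrange many such rows in the truth table of one small circuit, so that most rows contain no teaching example.

Let $J$ be a power of two, to be chosen shortly, and let $p$ be a prime between $2n$ and $4n$. For $0\le i<J$, let $P_i$ be the polynomial over $\mathbb F_p$ whose coefficients are the binary digits of $i$. Put
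$$D_i=\{(y,P_i(y)):0\le y<2n\}\subseteq\mathbb F_p^2 .$$
These sets have size $2n$, and any two share at most $\log_2J$ elements. For a bit string $z$ indexed by $\mathbb F_p^2$, define
$$F_z(i,a)=\mathrm{row}(z|_{D_i})_a .$$

The function $F_z$ has at most $n+\log_2J$ inputs and a circuit of size $\mathrm{poly}(n,s,\log J)$. This bound does not depend on $q$. We can therefore choose $J=\mathrm{poly}(n,s)$ so that $|T(F_z)|\le J/1000$ for every $z$. For all but a $1/1000$ fraction of the indices $i$, the examples outside row $i$ then contain $T(F_z)$, and $L$ recovers row $i$ from them.

Choose $i$ and the bits of $z$ outside $D_i$ at random, and regard $w=z|_{D_i}$ as a variable. As $w$ varies, each other string $z|_{D_{i'}}$ takes at most $J$ values. Query all the corresponding rows. This takes at most $J^2q\le2J^2/\varepsilon$ nonadaptive queries.

From the answers, build a circuit $A$ of size $\mathrm{poly}(n,s,q)$ that, on input $w$, assembles the other rows, runs $L$ up to its time bound, and evaluates the result on row $i$. By Markov's inequality, with probability at least $0.9$ we have $A(w)=\mathrm{row}(w)$ for all but a $1/100$ fraction of $w$. Assume this holds.

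Call $x$ *bad* if $A$ is wrong on $(x-av,v)$ with probability at least $1/3$, for uniform $a\in Q$ and $v\in X_n$. Let $\beta$ be the fraction of bad instances, and let $Z(u,v)$ be the fraction of $a\in Q$ for which $u+av$ is bad. These points are uniform and pairwise independent, so $\mathbf EZ^2\le\beta^2+\beta/q$. By the definition of a bad instance and the Cauchy–Schwarz inequality,
$$\frac\beta3\le\mathbf E\bigl[Z\cdot\mathbf 1_{A\text{ is wrong}}\bigr]\le\frac1{10}\sqrt{\beta^2+\beta/q}.$$
It follows that $\beta\le1/q\le\varepsilon$.

Finally, choose $O(n)$ random pairs $(a,v)$ and let $h(x)$ be the majority of the values $A(x-av,v)_a$. With probability at least $0.9$, this is correct at every instance that is not bad. The overall success probability exceeds $3/4$, and the rate is $2J^2$. ∎

### 5.2. *Natural Proofs*

A *natural property against size $\sigma(m)$* [21] is a family of circuits $\Pi_m$ of size $2^{O(m)}$ that take truth tables of length $2^m$ as input. For all large $m$, the circuit $\Pi_m$ must accept at least a $2^{-O(m)}$ fraction of all tables and reject every table computable with at most $\sigma(m)$ gates of fan-in two.

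We will use such a property to predict truth tables from left to right. The usual hybrid argument predicts one bit with a small advantage. We need to predict exponentially many bits with only polynomially many mistakes, and we do so by predicting whole intervals at every scale.

A *dyadic interval* is the set of instances with a given prefix. A *list predictor* is a circuit that, given a dyadic interval $I$ and the values of $f$ at all instances preceding $I$, outputs a list of candidates for $f|_I$. It *misses* $I$ if $f|_I$ is not on the list.

**LEMMA 7.** *Suppose there is a natural property against size $2^m/m^c$. Let $\mathscr C$ be any representation class, let $s\le N$, and let $\mu$ be any distribution on $\mathscr C_{n,s}$. There is a list predictor of size $N^{O(1)}$ whose expected number of missed intervals, for $f$ drawn from $\mu$, is $O(sn^{c+4})$. The constants do not depend on $\mu$.*

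We prove the lemma after deriving the main theorem from it.

**THEOREM 8.** *The following are equivalent.*

1. *Boolean circuits are teachable with $|f|\cdot n^{O(1)}$ examples.*
2. *For some constant $c$, there is a natural property against size $2^m/m^c$.*
3. *Every representation class is teachable with $|f|\cdot n^{O(1)}$ examples.*

*Proof.* Statement 1 is a special case of statement 3.

Assume statement 1, with $O(|f|n^b)$ examples. Given a table $y$ of length $2^m$ and an instance $x$, run the learner on all examples of $y$ except $x$. Use its output to predict $y(x)$. If it exceeds its time bound for targets of length $2^m$, or outputs no circuit, predict zero. Let $\Pi_m$ accept $y$ if more than a quarter of these $2^m$ predictions are wrong. This test has size $2^{O(m)}$.

For a uniform table, each prediction is wrong with probability $1/2$, so $\Pi_m$ accepts with probability at least $1/3$. If $y$ has a circuit with at most $2^m/m^{b+2}$ gates, its representation has $O(2^m/m^{b+1})$ bits and its teaching set has $o(2^m)$ examples. Every prediction outside that set is correct, so $\Pi_m$ rejects. This proves statement 2.

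Now assume statement 2, and fix $\mathscr C_{n,s}$. Apply Lemma 7 to the uniform distribution. By Markov's inequality, the resulting predictor misses $O(sn^{c+4})$ intervals on at least half of the targets. Remove those targets and repeat. After at most $s+1$ rounds none remain.

Taking unions of the lists gives one predictor of size $N^{O(1)}$ that misses $O(sn^{c+4})$ intervals on *every* target. We also put both possible labels on the list of every one-point interval.

A self-directed learner now visits $X_n$ in lexicographic order. On reaching the first point of a dyadic interval, it computes the list for that interval. It deletes candidates from the list as labels contradict them. At each instance $x$, it takes the largest dyadic interval containing $x$ whose list is still nonempty, and predicts by majority vote of that list.

Each mistake removes at least half of the list that was used. Thus each interval is responsible for $O(n)$ mistakes. An interval other than $X_n$ is used only after the list of its parent has become empty, and this happens only if the parent was missed. Hence $O(sn^{c+4})$ intervals are ever used.

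The learner therefore makes $O(sn^{c+5})$ mistakes and runs in time $N^{O(1)}$. Corollary 4 gives statement 3. ∎

The number of examples in Theorem 8 is optimal for circuits up to the factor $n^{O(1)}$. Indeed, circuits of length $k\cdot n^{O(1)}$ compute all functions supported on $k$ fixed instances. If two of these functions differ at just one instance, one of their teaching sets must contain it. The average teaching set therefore has at least $k/2$ examples.

It remains to prove the lemma. We use two standard results.

- *Yao's predictor* [25]. If a circuit distinguishes a distribution on $\ell$-bit strings from the uniform distribution with advantage $\alpha$, then some bit can be predicted from the preceding bits with probability at least $1/2+\alpha/\ell$, by a circuit of essentially the same size.
- *The Goldreich–Levin theorem* [10]. Given $\delta>0$ and access to $P:\{0,1\}^r\to\{0,1\}$, a randomized algorithm running in time $\mathrm{poly}(r,1/\delta)$ outputs a list. Each $y$ with $\Pr_z[P(z)=\langle z,y\rangle]\ge1/2+\delta$ is on the list with probability at least $1/2$. Inner products are taken modulo two.

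*Proof of Lemma 7.* We may assume that $n$ is large. Let $a$ be a sufficiently large constant, fixed below. For each dyadic interval $I$, let $\beta_I$ be the least probability, under $\mu$, with which a circuit of size $N^a$ misses $I$.

Fix an interval length. Let $u\le N$ be a power of two, and let $k$ be the least power of two with $k\ge usn^{c+2}$. We claim that
$$\text{fewer than $k$ intervals of this length have }\beta_I\ge1/u.\tag{2}$$

Suppose instead that $I_1<\dots<I_k$ are such intervals. In particular, $k\le N$. Put $b=Cnu$, where the integer constant $C$ will be chosen below. For large $n$ we have $b\le N^2$. Let $F$ denote the exclusive-or of $b$ independent draws from $\mu$.

*Step 1: a table with a small circuit.* Take $W=N^{c_0}$ independent copies $F_1,\dots,F_W$ of $F$, and independent uniform vectors $z_i\in\{0,1\}^{I_i}$. Define
$$Y(i,j)=\langle z_i,F_j|_{I_i}\rangle,\qquad 1\le i\le k,\quad 1\le j\le W .$$
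This table has length $2^m=kW$, where $m\le(c_0+1)n$.

A circuit can compute $Y(i,j)$ in two parts. First it looks up the $bs$ bits describing $F_j$, using $O(Wbs)$ gates. Then it evaluates $F_j$ everywhere and takes the required inner product. The second part has size $N^{O(1)}$, with an exponent depending only on $\mathscr C$. Choose the integer $c_0$ to be at least that exponent. The total size is then
$$O(Wbs)=O(C\,2^m/n^{c+1})\le2^m/m^c$$
for large $n$. Consequently $\Pi_m$ always rejects $Y$, while it accepts a uniform table with probability $N^{-O(1)}$.

*Step 2: predicting $F$.* Order the entries of $Y$ first by $i$ and then by $j$. Yao's predictor computes some $Y(i,j)$ from the earlier entries with probability at least $1/2+\delta$, where $\delta=N^{-O(1)}$.

By averaging, fix $z_1,\dots,z_{i-1}$ and all copies other than $F_j$ without reducing this probability. Write $I=I_i$ and $F=F_j$. The earlier entries can now be computed from $z_i$ and the values of $F$ before $I$.

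With probability at least $\delta$ over $F$, the advantage over the choice of $z_i$ is at least $\delta/2$. The Goldreich–Levin theorem therefore gives a randomized circuit $G$ of size $N^{c_1}$ that, from the values of $F$ before $I$, lists $F|_I$ with probability at least $\gamma=N^{-c_2}$. The constants $c_1,c_2$ do not depend on $C$, $a$, $\mu$, or the chosen intervals. Fix $C\ge4(c_2+1)$.

*Step 3: predicting one summand.* Given the values of $f$ before $I$, draw $b-1$ further functions from $\mu$ and add them to these values modulo two. Run $G$, and subtract the same functions from each candidate. Let $p(f)$ be the probability that the resulting list contains $f|_I$. Call $f$ *weak* if $p(f)<\gamma/(2b)$.

The weak functions have $\mu$-measure at most $1/(4u)$. Otherwise, splitting according to whether some summand of $F$ is weak would give
$$\Pr[G\text{ succeeds}]\le\left(1-\frac1{4u}\right)^b+b\cdot\frac{\gamma}{2b}\le e^{-Cn/4}+\frac\gamma2<\gamma .$$

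Repeat the procedure $\lceil2b(n+2)/\gamma\rceil$ times and take the union of the lists. A function that is not weak is missed with probability at most $e^{-n-2}<1/(4u)$. By averaging, we may fix all random choices, including the draws from $\mu$. The result is a circuit of size $N^{O(1)}$ that misses $I$ with probability at most $1/(2u)$.

The exponent in this size bound does not depend on $a$. Choosing $a$ at least that large contradicts $\beta_I\ge1/u$, and proves (2).

Finally, group the intervals of one length according to the power of two $u$ for which $1/u\le\beta_I<2/u$. By (2), each of the $n+1$ groups contributes $O(sn^{c+2})$ to $\sum_I\beta_I$. Intervals with $\beta_I<1/N$ contribute at most one in total. There are $n+1$ interval lengths, so the sum over all dyadic intervals is $O(sn^{c+4})$. Combining optimal circuits for the fewer than $2N$ intervals proves the lemma. ∎

**COROLLARY 9.** *Suppose every language in NP has polynomial-size circuits that never answer incorrectly and that answer "don't know" on at most half of the inputs of each length. Then every representation class is teachable with $|f|\cdot n^{O(1)}$ examples.*

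*Proof.* The truth tables of length $2^m$ computable with $2^m/m^2$ gates form a language in NP. By counting, they are an $o(1)$ fraction of all tables. The tables on which the assumed circuits answer "no" form a natural property. Apply Theorem 8. ∎

Goldman and Mathias suggested proving that a class is hard to learn by proving that it is hard to teach. For learners with advice and circuit hypotheses, Corollary 9 shows that any such proof also establishes the average-case hardness of NP.

## 6. RELATION TO ONE-WAY FUNCTIONS

A *sampler* is a circuit that maps random bits to the description of a circuit on $X_n$. We say that circuits are *teachable on average* if there is a polynomial $p$ with the following property. For every sampler of size $\sigma$, some pair has teaching sets of size at most $p(n,\sigma)$, has a learner with running time $p(n,\sigma+|S|)$, and is valid for the sampled target with probability at least $2/3$. The advice may depend on the sampler. The adversary remains unrestricted.

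We use the nonuniform, infinitely-often notion of a one-way function. This is a sequence of circuits, of sizes $t\to\infty$, that circuits of size $t^{O(1)}$ invert only with probability $t^{-\omega(1)}$ on the image of a uniform input.

If no such sequence exists, Yao's amplification [25] gives a constant $e$ such that every circuit of size at most $t$, for $t\ge2$, can be inverted with probability at least $1-1/t$ by a circuit of size $t^e$. If such a sequence exists, then so do pseudorandom functions that are secure in the same sense [9, 11].

**THEOREM 10.** *Circuits are teachable on average if and only if one-way functions do not exist. In that case the probability $2/3$ can be replaced by $1-2^{-n}$.*

*Proof.* Suppose there are no one-way functions. Let $f_\rho$ be the sampler's output on random bits $\rho$. We may assume $\sigma<N$, since otherwise the teacher can send the whole table.

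Order $X_n$ at random and put $r=2\sigma+n$. Fix two functions in the sampler's range and an index $0\le i<n$. The probability that they agree on the first $2^i$ instances but disagree on at least $r$ of the next $2^i$ is at most $2^{-r}$. To see this, condition on the set of the first $2^{i+1}$ instances: all its disagreements would have to fall in its second half. There are at most $2^{2\sigma}$ pairs and $n$ indices, so some order avoids all these events. Fix it as advice.

The map from $\rho$ to the first $2^i$ labels of $f_\rho$ has a circuit of size $N^{O(1)}$. It can therefore be inverted, with failure probability at most $N^{-2}$, by a circuit of size $N^{O(1)}$.

After seeing $2^i$ labels, a self-directed learner uses this inverter to find a consistent function in the sampler's range. It predicts the next $2^i$ labels with that function. With probability at least $1-n/N^2$ over the target, all inversions succeed and it makes at most $nr+1$ mistakes. This probability is at least $\max\{3/4,\,1-2^{-n}\}$.

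The constructions in Corollaries 3 and 4 work target by target. They give a polynomial-time learner and polynomial-size teaching sets that are valid for all these targets.

The converse is the usual argument from pseudorandomness [9, 24]. Take a sampler of size $\sigma$ for pseudorandom functions, restricted to $n=\lceil C\log\sigma\rceil$ input bits. Choose the constant $C$ so that $p(n,\sigma)=o(N)$. Give the learner the whole table except for one random entry, and cut it off at its time bound. It predicts the missing entry with probability at least $2/3-o(1)$, whereas for a random function the probability is $1/2$. This test has size $\sigma^{O(1)}$, contradicting pseudorandomness. ∎

## 7. ALTERNATE MODELS

Goldman and Mathias proposed a variant in which the learner need only approximate the target [8, Section 7]. Under the uniform distribution, this variant requires no complexity assumption.

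**COROLLARY 11.** *For every representation class and every $0<\varepsilon\le1/2$, there are a teacher with $|T(f)|=O(n^3|f|/\varepsilon)$ and a learner running in time $\mathrm{poly}(n,|f|,|S|,1/\varepsilon)$ such that, for every sample $S\supseteq T(f)$ of $f$, the circuit $L(S)$ errs on at most an $\varepsilon$ fraction of $X_n$.*

*Proof.* If $|S|\le(1-\varepsilon)N$, use Theorem 2. Otherwise output a circuit that agrees with $S$. ∎

One can instead restrict the adversary. In Theorem 8, the natural property was obtained using only samples that omit exactly one instance. Thus, if circuits can be taught with $|f|\cdot n^{O(1)}$ examples against an adversary that always reveals all but one label, they can be taught with $|f|\cdot n^{O(1)}$ examples against every adversary.

## 8. CONCLUDING REMARKS

Two questions remain open. The first is whether advice can be removed. We have not obtained uniform learners, and doing so by our method would require, at the least, explicit versions of the hash functions in Lemma 1 and Fig. 1.

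The second is whether polynomially many examples can always be reduced to $|f|\cdot n^{O(1)}$. Theorem 6 characterizes the first bound and Theorem 8 characterizes the second. For the first bound, the argument in Theorem 8 yields a natural property only against size $2^{\delta m}$ for some $\delta>0$. If such a property could always be strengthened to one against size $2^m/m^{O(1)}$, all seven statements in the two theorems would be equivalent.
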